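# The Proximal Point Algorithm for Mixed Equilibrium Problems in Hadamard Spaces without a Solvability Assumption

Claude

*Autonomous unpublished manuscript*

We study the proximal point algorithm for a monotone mixed equilibrium problem in a Hadamard space, assuming that the resolvents exist but not that the problem has a solution. When the squared step sizes have infinite sum, the iterates either Δ-converge to a solution or leave every bounded set. In the second case they converge to a boundary point if the problem has positive drift or the feasible set is Gromov hyperbolic. Among proper feasible sets, convergence holds for all problems exactly in visibility spaces. Our main results concern zero drift. In Hilbert spaces, the iterates have a limiting direction whenever the resolvent curve has one, and this covers all finite-dimensional semialgebraic problems. In Hadamard spaces, they follow any geodesic ray that the resolvent curve follows, under a growth or length condition and a restriction on the step sizes. Consequently, with bounded nonsummable steps, the algorithm converges in the visual compactification for every semialgebraic, lower semicontinuous, geodesically convex function of a positive definite matrix.

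## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, and let $\Psi:C\to\mathbb R$ and $F:C\times C\to\mathbb R$. The mixed equilibrium problem (MEP) is to

$$\text{find }x^*\in C\text{ such that }F(x^*,y)+\Psi(y)-\Psi(x^*)\ge0,\quad\forall y\in C.\tag{1}$$

It is a minimization problem when $F\equiv0$ and an equilibrium problem when $\Psi\equiv0$. The bifunction $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ on $C\times C$. For $\lambda>0$, the *resolvent* $J_\lambda x$ is the point $z\in C$ satisfying

$$F(z,y)+\Psi(y)-\Psi(z)+\frac{d^2(x,y)-d^2(x,z)-d^2(z,y)}{2\lambda}\ge0,\quad\forall y\in C.\tag{2}$$

The proximal point algorithm (PPA) starts from $x_1\in C$ and uses step sizes $\lambda_n>0$:

$$x_{n+1}=J_{\lambda_n}x_n,\qquad t_n:=\lambda_1+\dots+\lambda_{n-1}.\tag{3}$$

The Hilbert space theory of the PPA was developed by Rockafellar [1] and by Brézis and Lions [2]. In Hadamard spaces, Bačák (see [3]) treated minimization problems, and Kumam and Chaipunya [4] treated equilibrium problems. Izuchukwu et al. combined the two settings as follows.

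**Theorem 1** ([5], Theorem 7). *Let $\Psi$ be convex and lower semicontinuous. Let $F$ be monotone, zero on the diagonal, Δ-upper semicontinuous in its first variable and convex in its second, and assume the coercivity condition (A4) of [5]. Suppose that all resolvents are defined on $C$ and that $\inf\lambda_n>0$. If (1) has a solution, then $\{x_n\}$ Δ-converges to a solution.*

The abstract theorem of Leuştean, Nicolae, and Sipoş [6] needs only $\sum\lambda_n^2=\infty$. Recent work treats monotone vector fields [7] and saddle functions [8]. These convergence theorems concern solvable problems.

When there is no solution, what is known depends on the *drift*
$$\kappa=\lim_{\mu\to\infty}d(x_1,J_\mu x_1)/\mu .$$
For $\kappa>0$, convergence to a point at infinity goes back to Pazy [9] and Reich [10] in Hilbert spaces. In Hadamard spaces it follows, for constant steps, from the theorem of Karlsson and Margulis [11]; see [12, 13] for convex functions. For iterates of a single map there are also Wolff–Denjoy theorems under hyperbolicity assumptions [14].

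For $\kappa=0$, the situation is delicate even in Euclidean space. Bauschke, Douglas, and Moursi [15] asked whether the normalized iterates of a fixed-point-free nonexpansive map converge, and Ryu [16] showed that they need not (see also Petrunin's example in [12]). For definable nonexpansive maps $T$, the limit of $T^nx/n$ exists [17], but it gives no direction when it is zero. The closest positive result is due to Ji, Dudík, Schapire, and Telgarsky [18]. They showed that, for convex risks of linear classifiers, gradient descent and the regularization path have the same limiting direction whenever either has one.

Our aim is to remove the solvability assumption from Theorem 1, with emphasis on zero drift. Below, $\partial C$ is the visual boundary of $C$, and $\mathcal P_m$ is the Hadamard manifold of positive definite $m\times m$ matrices. The other terms are recalled in Section 2.

**Theorem 2.** *Let $F$ be monotone, let all resolvents be defined on $C$, and let $\sum\lambda_n^2=\infty$. If (1) has a solution, then $\{x_n\}$ Δ-converges to a solution. If (1) has no solution, then $d(x_1,x_n)\to\infty$, and $\{x_n\}$ converges to a point $\xi\in\partial C$ in each of the following cases:*

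*(i) $\kappa>0$.*

*(ii) $C$ is Gromov hyperbolic, or is a proper visibility space.*

*(iii) $X$ is a Hilbert space and $J_\mu x_1/\|J_\mu x_1\|$ converges in norm as $\mu\to\infty$. This is automatic if $X=\mathbb R^m$ and $C,F,\Psi$ are definable in an o-minimal structure.*

*(iv) $X=\mathcal P_m$, the data $C,F,\Psi$ are definable in an o-minimal structure containing $\exp$, $\lambda_n/t_n\to0$, and $d(x_1,J_\mu x_1)\ge\mu^\varepsilon$ for some $\varepsilon>0$ and all large $\mu$.*

*(v) $X=\mathcal P_m$, $F\equiv0$, $C$ and $\Psi$ are semialgebraic, $\Psi$ is convex and lower semicontinuous, and $\{\lambda_n\}$ is bounded.*

*In each case $\xi=\lim_{\mu\to\infty}J_\mu x_1$, and $\xi$ does not depend on $x_1$. Except in (ii), convergence to $\xi$ requires only $\sum\lambda_n=\infty$ in place of $\sum\lambda_n^2=\infty$.*

The solvable case is contained in [6]. Cases (i) and (ii) adapt the ideas of [11, 14] to variable steps. The main contribution is the transfer principle behind (iii)–(v), namely Theorem 6 and its converse, Theorem 7. It also gives exact asymptotics: for an unsolvable semialgebraic problem in $\mathbb R^m$ with $\lambda_n/t_n\to0$, the vectors $x_n/t_n^a$ have a nonzero limit for some rational $a\in(0,1]$. Some restriction is unavoidable, since convergence fails for a suitable convex function on every proper set that is not a visibility space (Theorem 8).

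The paper is organized as follows. Section 2 collects definitions and known results, and Section 3 gives the estimates on the resolvent. Section 4 treats the convergence of the resolvent and proves the dichotomy of Theorem 2, together with (i) and (ii). Section 5 contains the transfer principle and (iii)–(v). Section 6 gives examples that show the limits of these results.

## 2. Preliminaries

### 2.1. Geometry of Geodesic Spaces

**Definition 1** (see [3, 19]). A *Hadamard space* is a complete geodesic space in which, for all $x,y,z$ and $\theta\in[0,1]$,

$$d^2(z,(1-\theta)x\oplus\theta y)\le(1-\theta)d^2(z,x)+\theta d^2(z,y)-\theta(1-\theta)d^2(x,y).\tag{4}$$

Here $(1-\theta)x\oplus\theta y$ is the point of the segment $[x,y]$ at distance $\theta d(x,y)$ from $x$. The space is *proper* if its closed balls are compact.

Convexity always means geodesic convexity. The distance between two geodesics is a convex function of the parameter, and the Cauchy–Schwarz inequality holds (see [3]):

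$$d^2(x,v)+d^2(y,u)\le d^2(x,y)+d^2(u,v)+2d(x,u)d(y,v).\tag{5}$$

We use $x_1$ as base point, write $|x|=d(x_1,x)$, and denote by $c_x$ the unit-speed geodesic from $x_1$ to $x$.

**Lemma 1.** *If $0<|z|\le|y|$ and $g=|y|-d(z,y)$, then $d^2(z,c_y(|z|))\le2|z|(|z|-g)$.*

*Proof.* With $\theta=|z|/|y|$, inequality (4) gives the bound $2|z|(|z|-g)-\theta(|z|^2-g^2)$. The triangle inequality gives $g^2\le|z|^2$. □

### 2.2. Notions of Convergence

**Definition 2.** A bounded sequence *Δ-converges* to $p$ if, for each of its subsequences $\{z_k\}$, the point $p$ is the unique minimizer of $\limsup_kd(\cdot,z_k)$.

**Definition 3.** The *boundary* $\partial C$ is the set of unit-speed geodesic rays in $C$ issuing from $x_1$. Let $\xi\in\partial C$ be the ray $c$, and let $\{z_i\}\subset C$ be a sequence or curve with $|z_i|\to\infty$. We say that $z_i$ *converges* to $\xi$ if $c_{z_i}(\tau)\to c(\tau)$ for every $\tau$. We say that $z_i$ *follows* $\xi$ if $\operatorname{dist}(z_i,c)=o(|z_i|)$.

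Following implies convergence, because

$$d(c_z(\tau),c(\tau))\le2\tau\operatorname{dist}(z,c)/|z|,\qquad0\le\tau\le|z|.\tag{6}$$

Both notions are unaffected by bounded perturbations of the $z_i$. They are also independent of the base point, once asymptotic rays are identified ([19], Chapter II.8). In a Hilbert space, both mean that $z_i/\|z_i\|$ converges in norm.

**Definition 4.** Put $(u|v)=\frac12(|u|+|v|-d(u,v))$. The set $C$ is *Gromov hyperbolic* if its triangles are $\delta$-thin for some $\delta$; in particular, $d(c_u(\tau),c_v(\tau))\le\delta$ for $\tau\le(u|v)$. It is a *visibility space* if any two distinct boundary points are joined by a geodesic line in $C$.

**Lemma 2.** *Let $C$ be Gromov hyperbolic or a proper visibility space. If $(u_k|v_k)\to\infty$, then $d(c_{u_k}(\tau),c_{v_k}(\tau))\to0$ for every $\tau$.*

*Proof.* In the hyperbolic case, convexity bounds this distance by $\delta\tau/(u_k|v_k)$ for large $k$.

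In the proper case, if the conclusion fails, we may assume that $u_k$ and $v_k$ converge to distinct boundary points. At a point $p$ of a line joining them, $\angle_p(u_k,v_k)\to\pi$. In a proper visibility space, segments far from $p$ subtend small angles at $p$ ([19], II.9.32). Hence the segments $[u_k,v_k]$ meet a fixed ball. This is impossible, since $(u_k|v_k)\le\operatorname{dist}(x_1,[u_k,v_k])$. □

### 2.3. Definable Sets and Positive Definite Matrices

*Definable* refers to a fixed o-minimal expansion of the real field [20]. The semialgebraic sets form such a structure, and adjoining $\exp$ gives another. A set described by a first-order formula in definable data is definable.

**Lemma 3** (see [20]). *A definable function $f:(1,\infty)\to\mathbb R$ is eventually monotone and of class $C^1$. If $f$ is semialgebraic and not eventually zero, then $f(\mu)\sim b\mu^a$ as $\mu\to\infty$, with $b\ne0$ and $a\in\mathbb Q$.*

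The metric of $\mathcal P_m$ is $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_{\mathrm F}$. It is definable when $\exp$ is. Let $H(P)$ be the vector of logarithms of the eigenvalues of $P$, in decreasing order, so that $\|H(P)\|=d(I,P)$. The next lemma is Kaimanovich's regularity criterion, applied to $\mathcal P_m=\mathbb R\times\mathrm{SL}_m/\mathrm{SO}_m$.

**Lemma 4** (see [21]). *If $z_k\in\mathcal P_m$, $d(z_k,z_{k+1})=o(k)$, and $H(z_k)/k$ converges, then $d(z_k,\exp(kS))=o(k)$ for some symmetric matrix $S$.*

## 3. Fundamental Properties of the Resolvent Operator

From now on, $F$ is monotone and, as in [4, 5], problem (2) is assumed to have a solution for every $x\in C$ and $\lambda>0$. This always holds when $F\equiv0$ and $\Psi$ is convex and lower semicontinuous; then $J_\lambda x$ is the minimizer of $\Psi+d^2(x,\cdot)/(2\lambda)$ [3]. No convexity or continuity of $F$ or $\Psi$ is used unless stated. By (2), the fixed points of each $J_\lambda$ are exactly the solutions of (1).

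The next two lemmas are standard (compare [5, 6]). We include the short proofs.

**Lemma 5.** *If $u=J_\lambda x$ and $v=J_\mu y$, then*

$$(\lambda+\mu)d^2(u,v)+\mu d^2(x,u)+\lambda d^2(y,v)\le\mu d^2(x,v)+\lambda d^2(y,u).\tag{7}$$

*Moreover, the following hold:*

*(i) $d^2(J_\lambda x,J_\lambda y)+\big(d(x,J_\lambda x)-d(y,J_\lambda y)\big)^2\le d^2(x,y)$. In particular, $J_\lambda$ is single valued and nonexpansive.*

*(ii) If $0<\theta\le1$ and $p=(1-\theta)u\oplus\theta x$, then $J_{\theta\lambda}p=u$.*

*(iii) $d(u,J_\mu u)/\mu\le d(x,u)/\lambda$.*

*Proof.* Test (2) for $u$ at $v$ and for $v$ at $u$. Adding the two inequalities and using monotonicity gives (7). Part (i) follows from (7) with $\mu=\lambda$ and from (5).

For (ii), take $y=p$ and $\mu=\theta\lambda$ in (7), and use $d(x,v)\le(1-\theta)d(x,u)+d(p,v)$. This gives
$$(1+\theta)d^2(u,v)\le-(1-\theta)\big(d(p,v)-\theta d(x,u)\big)^2\le0.$$
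For (iii), take $y=u$ and use $d(x,v)\le d(x,u)+d(u,v)$. □

We call $y_\mu=J_\mu x_1$ the *resolvent curve* and put $\rho(\mu)=|y_\mu|$.

**Lemma 6.** *For $0<\mu\le\lambda$,*

$$d^2(y_\lambda,y_\mu)\le\rho^2(\lambda)-\rho^2(\mu),\qquad d(y_\lambda,y_\mu)\le(1-\mu/\lambda)\rho(\lambda).\tag{8}$$

*Hence $\rho$ is continuous and nondecreasing, and $\rho(\mu)/\mu$ decreases to a limit $\kappa\ge0$. Problem (1) has a solution if and only if $\rho$ is bounded.*

*Proof.* With $x=y=x_1$, inequality (7) reads
$$(\lambda+\mu)d^2(y_\lambda,y_\mu)\le(\lambda-\mu)(\rho^2(\lambda)-\rho^2(\mu)),$$
which gives the first estimate. By Lemma 5(ii), $y_\lambda=J_\mu p$ with $|p|=(1-\mu/\lambda)\rho(\lambda)$, which gives the second. The second estimate and the triangle inequality yield $\rho(\lambda)/\lambda\le\rho(\mu)/\mu$.

If $q$ solves (1), then $\rho\le|q|$ by Lemma 5(i). Conversely, if $\rho$ is bounded, then $y_\mu$ converges as $\mu\to\infty$ by (8). Its limit is fixed by $J_1$, because $d(y_\mu,J_1y_\mu)\le\rho(\mu)/\mu$. □

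The following is a metric form of Kobayashi's estimate [22].

**Lemma 7.** *Let $u=J_{\alpha_i}\cdots J_{\alpha_1}x_1$ and $v=J_{\beta_j}\cdots J_{\beta_1}x_1$. Put $T=\sum\alpha_l-\sum\beta_l$ and $Q=\sum\alpha_l^2+\sum\beta_l^2$. Then, for every $\nu>0$,*

$$d(u,v)\le2\rho(\nu)+\frac{\rho(\nu)}{\nu}\sqrt{T^2+Q}.\tag{9}$$

*Proof.* Let $u_i,v_j$ be the same compositions applied to $y_\nu$, and let $\sigma=\rho(\nu)/\nu$. By nonexpansiveness, it suffices to show that $d^2(u_i,v_j)\le\sigma^2(T^2+Q)$.

Lemma 5(iii) gives $d(J_\alpha x,y_\nu)\le d(x,y_\nu)+\alpha\sigma$ for every $x\in C$. This settles the cases $i=0$ and $j=0$. Otherwise, write $\alpha=\alpha_i$ and $\beta=\beta_j$. By (7) and induction on $i+j$,

$$\begin{aligned}(\alpha+\beta)d^2(u_i,v_j)&\le\beta d^2(u_{i-1},v_j)+\alpha d^2(u_i,v_{j-1})\\&\le\sigma^2\big[\beta((T-\alpha)^2+Q-\alpha^2)+\alpha((T+\beta)^2+Q-\beta^2)\big]\\&=\sigma^2(\alpha+\beta)(T^2+Q).\qquad\square\end{aligned}$$

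## 4. Convergence Results

### 4.1. Convergence of the Resolvent

**Theorem 3.** *Suppose that (1) has no solution, and let $\mu\to\infty$.*

*(i) If $\kappa>0$, then $y_\mu$ follows a point of $\partial C$.*

*(ii) If $C$ is Gromov hyperbolic or a proper visibility space, then $y_\mu$ converges to a point of $\partial C$.*

*(iii) Let $C,F,\Psi$ be definable. If $X=\mathbb R^m$, or if $X=\mathcal P_m$ and the structure contains $\exp$, then $y_\mu$ follows a point of $\partial C$.*

*In each case the limit is independent of $x_1$.*

*Proof.* By Lemma 6, $\rho(\mu)\to\infty$. The last assertion holds because $J_\mu$ is nonexpansive.

(i) For $\lambda\ge\mu$, (8) gives $\rho(\lambda)-d(y_\lambda,y_\mu)\ge\kappa\mu$. By Lemma 1 and convexity,
$$d(c_{y_\mu}(\tau),c_{y_\lambda}(\tau))\le\tau\sqrt{2(1-\kappa\mu/\rho(\mu))},\qquad\tau\le\rho(\mu).$$
The square root tends to zero, so these geodesics converge to a ray. Letting $\lambda\to\infty$ with $\tau=\rho(\mu)$ shows that $y_\mu$ follows this ray.

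(ii) By (8), $(y_\lambda|y_\mu)\ge\rho(\mu)/2$ for $\lambda\ge\mu$. Lemma 2 shows that $c_{y_\mu}(\tau)$ is Cauchy for every $\tau$.

(iii) The curve $y_\mu$ is definable by (2). In $\mathbb R^m$, the bounded definable curve $y_\mu/\|y_\mu\|$ converges by Lemma 3.

In $\mathcal P_m$, the curve $H(y_\mu)/\rho(\mu)$ converges for the same reason. For large integers $k$, choose $z_k$ on the resolvent curve with $|z_k|=k$. By (8), $d(y_\mu,z_k)\le\sqrt{2k+1}$ whenever $k\le\rho(\mu)\le k+1$. Lemma 4 therefore shows that $z_k$, and hence $y_\mu$, follows a ray of $\mathcal P_m$. The asymptotic ray from $x_1$ is the limit of the segments $[x_1,z_k]$, so it lies in $C$. □

**Remark 1.** The limit is a solution of (1) at infinity in the following sense. Put $G(y,z)=F(y,z)+\Psi(z)-\Psi(y)$. Suppose that each $G(y,\cdot)$ is convex and lower semicontinuous and that $y_\mu\to\xi\in\partial C$. By monotonicity and (2),
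$$2\mu\,G(y,y_\mu)\le|y|^2-\rho^2(\mu)-d^2(y,y_\mu).$$
Use convexity on $[y,y_\mu]$ and let $\mu\to\infty$. Along the ray $\gamma$ from any $y\in C$ to $\xi$, we obtain $G(y,\gamma(\tau))\le-\kappa\tau$ for all $\tau\ge0$.

### 4.2. Proximal Point Algorithm

For the rest of the paper we assume that $t_n\to\infty$. Put $d_n=d(x_n,x_{n+1})$ and $s_n=d_n/\lambda_n$. By Lemma 5(iii), $\{s_n\}$ is nonincreasing. In particular, $\{d_n\}$ is bounded whenever $\{\lambda_n\}$ is.

If $q=J_\tau p$, then (7) gives our basic inequality:

$$d^2(x_{n+1},q)+d_n^2\le d^2(x_n,q)+\frac{\lambda_n}{\tau}\Big(d^2(x_{n+1},p)-d^2(p,q)-d^2(x_{n+1},q)\Big).\tag{10}$$

Taking $p=x_1$ and $q=y_\mu$ and summing over $n$ shows that $\sup_n|x_n|\ge\rho(\mu)$. Thus $\{x_n\}$ is unbounded when (1) has no solution.

**Theorem 4.** *If $\kappa>0$, then $|x_n|/t_n\to\kappa$, and $x_n$ follows $\xi=\lim_{\mu\to\infty} y_\mu$.*

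*Proof.* As in the proof of Lemma 7, $|x_n|\le2\rho(\nu)+t_n\rho(\nu)/\nu$ for every $\nu$. Hence $\limsup|x_n|/t_n\le\kappa$.

Now fix $n\ge2$, and sum (10) over the first $n-1$ steps with $p=x_1$ and $q=y_\mu$. As $\mu\to\infty$, we get
$$d^2(x_n,y_\mu)-\rho^2(\mu)\le-(2+o(1))\,t_n\rho^2(\mu)/\mu.$$
Therefore $\liminf_\mu\big(\rho(\mu)-d(x_n,y_\mu)\big)\ge\kappa t_n$, and in particular $|x_n|\ge\kappa t_n$. If $c$ is the ray to $\xi$, Lemma 1 gives
$$d^2(x_n,c(|x_n|))\le2|x_n|(|x_n|-\kappa t_n)=o(|x_n|^2).\qquad\square$$

**Theorem 5.** *Let $\sum\lambda_n^2=\infty$. If (1) has a solution, then $\{x_n\}$ Δ-converges to a solution. Otherwise $|x_n|\to\infty$. In the latter case, if $C$ is Gromov hyperbolic or a proper visibility space, then $x_n$ converges to $\lim_{\mu\to\infty} y_\mu\in\partial C$.*

*Proof.* Run the PPA from $y_\nu$ with the same step sizes. Its speeds satisfy $\hat s_n\le\rho(\nu)/\nu$. By Lemma 5(i), $\sum\lambda_n^2(s_n-\hat s_n)^2<\infty$. Hence $\lim s_n\le\rho(\nu)/\nu$ for every $\nu$, that is, $\lim s_n\le\kappa$.

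If (1) has a solution, then $\kappa=0$, so $d(x_{n+1},J_1x_{n+1})\le s_n\to0$. Since $J_1$ is nonexpansive, every Δ-cluster point of $\{x_n\}$ is fixed by $J_1$. The distance from $x_n$ to each solution is nonincreasing, so Opial's lemma ([5], Lemma 3) gives Δ-convergence.

Suppose that (1) has no solution. If $\kappa>0$, then $|x_n|\to\infty$ by Theorem 4. If $\kappa=0$, the same conclusion follows from
$$\rho(\mu)\le2|x_{n+1}|+d(x_{n+1},J_\mu x_{n+1})\le2|x_{n+1}|+\mu s_n,\qquad\mu>0.$$
Finally, choose $\mu_n\to\infty$ with $\rho(\mu_n)\ge\max_{j\le n}|x_j|$. By (10), $d(x_n,y_{\mu_n})\le\rho(\mu_n)$. Thus $(x_n|y_{\mu_n})\ge|x_n|/2\to\infty$, and Lemma 2 and Theorem 3(ii) complete the proof. □

## 5. Asymptotic Behavior at Zero Drift

We now transfer convergence from the resolvent curve to the PPA, without assuming positive drift or visibility. Recall that $\rho$ is *regularly varying of index $a$* if $\rho(\theta\mu)/\rho(\mu)\to\theta^a$ as $\mu\to\infty$, for every $\theta>0$. By Lemma 6, such an index lies in $[0,1]$.

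**Theorem 6.** *Suppose that $y_\mu$ follows $\xi\in\partial C$. Then $x_n$ follows $\xi$ under each of the following conditions:*

*(i) $X$ is a Hilbert space.*

*(ii) $\rho$ is regularly varying of index $a>0$, and $\lambda_n/t_n\to0$. In this case,*

$$d(x_n,y_{t_n/a})=o(\rho(t_n)),\qquad|x_n|\sim a^{-a}\rho(t_n).\tag{11}$$

*(iii) $\{\lambda_n\}$ is bounded, and $\sum_{j<n}d_j\le K(1+\max_{j\le n}|x_j|)$ for some $K$ and all $n$.*

*Proof.* Let $c$ be the ray to $\xi$. In (i) and (iii), fix $h\in(0,1/4)$ and put $R_k=(1+h)^k$. For all $k$ from some $k_0$ on, choose $q_k$ on the resolvent curve with $|q_k|=R_k$. Since $R_k$ grows geometrically, we have $\sum_{j\le k}o(R_j^l)=o(R_k^l)$ for $l=1,2$.

(i) Translate so that $x_1=0$, and write $c(\tau)=\tau e$. Then $\varepsilon_k:=\|q_k/R_k-e\|\to0$. Inequality (10) becomes

$$\langle x_{n+1}-x_n,\,x_{n+1}-y_\mu\rangle\le\frac{\lambda_n}{\mu}\langle y_\mu,\,x_{n+1}-y_\mu\rangle.\tag{12}$$

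For fixed $n$, the right side is negative when $\mu$ is large. Dividing by $\rho(\mu)$ and letting $\mu\to\infty$ shows that $\alpha_n:=\langle x_n,e\rangle$ is nondecreasing, with $\alpha_1=0$. Put $w_n=x_n-\alpha_ne$.

Say that $x$ *passes* $q$ if $\langle q,x-q\rangle>0$. Let $k(n)$ be the least $k\ge k_0$ such that none of $x_1,\dots,x_n$ passes $q_k$. This index is finite and nondecreasing in $n$. For $k=k(n)$, (12) shows that $\|x_j-q_k\|$ is nonincreasing for $j\le n$. Hence

$$\|x_j\|\le2R_{k(n)},\qquad j\le n.\tag{13}$$

Since $\{x_n\}$ is unbounded, $k(n)\to\infty$.

Choose $n_0\ge2$ so that $k(n)>k_0$ and $2\varepsilon_{k(n)-1}\le h$ for $n\ge n_0$. Let $n\ge n_0$ and $k=k(n)$. By minimality of $k$, some $x_j$ with $j\le n$ passes $q_{k-1}$. By (13),
$$\alpha_n\ge\alpha_j\ge R_{k-1}-2\varepsilon_{k-1}R_k\ge(1-2h)R_k.$$
Thus $\alpha_n\to\infty$, $R_k\le2\alpha_n$, and $R_k-\alpha_n\le4h\alpha_n$.

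Since $x_n$ does not pass $q_k$, (12) gives $\langle x_n-x_{n-1},x_n-q_k\rangle\le0$. Substituting $x_n-q_k=w_n-(R_k-\alpha_n)e-(q_k-R_ke)$, we obtain

$$\tfrac12\big(\|w_n\|^2-\|w_{n-1}\|^2\big)\le4h\alpha_n(\alpha_n-\alpha_{n-1})+\langle x_n-x_{n-1},\,q_k-R_ke\rangle.$$

Sum this over $n_0\le n\le N$. The last term telescopes on each interval where $k(n)$ has a constant value $k$. By (13), that interval contributes at most $4\varepsilon_kR_k^2$. Therefore
$$\tfrac12\|w_N\|^2\le O(1)+4h\alpha_N^2+4\sum_{k_0\le k\le k(N)}\varepsilon_kR_k^2=(4h+o(1))\alpha_N^2.$$
As $h$ is arbitrary, $\|w_N\|=o(\alpha_N)$.

(ii) Fix an integer $N$ and a number $\delta>0$, and write $t=t_n$. Put $\mu_j=jt/(aN)$ for $0\le j\le N$, with the conventions $y_0=x_1$ and $\rho(0)=0$. For $j\ge1$, define
$$p_j=c_{y_{\mu_j}}(\rho(\mu_{j-1})),\qquad\beta_j=\mu_j\big(1-\rho(\mu_{j-1})/\rho(\mu_j)\big).$$
By regular variation, as $n\to\infty$,
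$$\frac{\beta_j}{t}\to\frac{\gamma_j}{N},\qquad\gamma_j:=\frac ja\Big(1-\big(1-\tfrac1j\big)^a\Big).$$
Here $0<\gamma_j\le1/a$, and $\gamma_j\to1$ as $j\to\infty$.

For large $n$, Lemma 5(ii) gives $y_{\mu_j}=J_{\beta_j}p_j$. Since $y_\mu$ follows $\xi$, (6) gives $d(p_j,y_{\mu_{j-1}})=o(\rho(t))$. By nonexpansiveness,
$$d(J_{\beta_N}\cdots J_{\beta_1}x_1,\;y_{t/a})\le\sum_{j=1}^Nd(p_j,y_{\mu_{j-1}})=o(\rho(t)).$$
Also, $\sum_{i<n}\lambda_i^2\le t\max_{i<n}\lambda_i=o(t^2)$. Lemma 7 with $\nu=\delta t$ now yields
$$\limsup_n\frac{d(x_n,y_{t_n/a})}{\rho(t_n)}\le2\delta^a+\delta^{a-1}\bigg[\Big(1-\frac1N\sum_{j=1}^N\gamma_j\Big)^2+\frac1{a^2N}\bigg]^{1/2}.$$
Let $N\to\infty$ and then $\delta\to0$. This proves (11), and hence $x_n$ follows $\xi$.

(iii) Let $B=\sup d_n<\infty$. For $k>k_0$, put $p_k=c_{q_k}(R_{k-1})$. By Lemma 5(ii), $q_k=J_{\tau_k}p_k$ for some $\tau_k>0$. By (6), $d(p_k,q_{k-1})=o(R_k)$.

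Set $n_{k_0}=1$, and let $n_k$ be the first $n>n_{k-1}$ with $d(x_n,q_k)\le d(x_n,p_k)$. By (10), a step $x_n\to x_{n+1}$ whose endpoint violates this inequality decreases $d^2(\cdot,q_k)$ by at least $\lambda_nd^2(p_k,q_k)/\tau_k$. Since $t_n\to\infty$, the index $n_k$ exists.

Put $z_k=x_{n_k}$ and $E_k=d(z_k,q_k)$. The same observation shows that, for $n_{k-1}\le n\le n_k$,

$$d(x_n,q_k)\le d(z_{k-1},q_k)+B\le E_{k-1}+R_k-R_{k-1}+o(R_k).\tag{14}$$

Summing gives $E_k\le(1+o(1))R_k$. Hence $\max_{n\le n_k}|x_n|\le3R_k$ for large $k$.

We have both $E_k\le d(z_k,p_k)$ and $E_k\le d(z_{k-1},q_k)+B$. Since $d(p_k,q_k)\le hR_k$, inequality (5) gives
$$\begin{aligned}2E_k^2&\le d^2(z_k,p_k)+d^2(z_{k-1},q_k)+o(R_k^2)\\&\le d^2(z_{k-1},p_k)+E_k^2+2hR_k\,d(z_{k-1},z_k)+o(R_k^2).\end{aligned}$$
Moreover, $d^2(z_{k-1},p_k)=E_{k-1}^2+o(R_k^2)$. Summing over $k$ and using the length condition, we obtain
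$$E_k^2\le2hR_k\sum_{j<n_k}d_j+o(R_k^2)\le(6Kh+o(1))R_k^2.$$
By (14), $d(x_n,c(R_k))\le(\sqrt{6Kh}+h+o(1))R_k$ for $n_{k-1}\le n\le n_k$. Since $h$ can be taken arbitrarily small, $x_n$ follows $\xi$. □

For bounded steps, the converse holds in every Hadamard space.

**Theorem 7.** *If $\{\lambda_n\}$ is bounded and $x_n$ follows $\xi\in\partial C$, then $y_\mu$ follows $\xi$.*

*Proof.* Let $B=\sup d_n$, and let $c$ be the ray to $\xi$. Since $\{x_n\}$ is unbounded, (1) has no solution, so $\rho=\rho(\mu)\to\infty$.

Let $n$ be the first index with $|x_n|^2>\rho^2+d^2(x_n,y_\mu)$. By (10), $d(x_j,y_\mu)$ is nonincreasing for $j<n$, so $|x_j|\le2\rho$ for these $j$. In particular, $n$ exists. Put $L=|x_n|$ and $D=d(x_n,y_\mu)$. Then $\rho<L\le2\rho+B$, and $d(x_j,y_\mu)\ge D-B$ for all $j\le n$.

Fix $\theta\in(0,1)$. Some $j\le n$ has $|x_j|$ within $B$ of $\theta L$. Since the iterates follow $\xi$, we have, as $\mu\to\infty$,
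$$d(y_\mu,c(\theta L))\ge D-o(\rho),\qquad d(y_\mu,c(L))\le D+o(\rho).$$
By (4),
$$D^2\le(1-\theta)\rho^2+\theta D^2-\theta(1-\theta)L^2+o(\rho^2).$$
As $L>\rho$, this gives $D^2\le(1-\theta+o(1))\rho^2$. Letting $\theta\to1$ shows that $D=o(\rho)$, and so $\operatorname{dist}(y_\mu,c)=o(\rho)$. □

Thus, for an unsolvable problem in a Hilbert space with bounded nonsummable steps, the PPA converges to a boundary point if and only if the resolvent curve does. We now combine Theorem 6 with Theorem 3(iii).

**Corollary 1.** *Let $X=\mathbb R^m$, let $C,F,\Psi$ be definable, and suppose that (1) has no solution. Then $\|x_n\|\to\infty$, and $x_n/\|x_n\|$ has a limit that is independent of $x_1$ and $\{\lambda_n\}$. If the data are semialgebraic, there are $a\in(0,1]\cap\mathbb Q$ and $v\ne0$ such that*
$$x_n/t_n^a\to a^{-a}v\quad\text{whenever }\lambda_n/t_n\to0.$$

*Proof.* The first assertion follows from Theorems 3(iii) and 6(i). In the semialgebraic case, Lemmas 3 and 6 give $y_\mu/\mu^a\to v\ne0$ with $a\in(0,1]\cap\mathbb Q$. Now apply (11). □

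**Remark 2.** Apart from definability of the resolvents, this proof uses only (7). That inequality also holds for the resolvents of a maximal monotone operator, and every firmly nonexpansive $T:\mathbb R^m\to\mathbb R^m$ is such a resolvent. Hence $T^nx/\|T^nx\|$ converges whenever $T$ is definable, firmly nonexpansive, and without fixed points. So the question of [15] has a positive answer for this class.

**Corollary 2.** *Let $X=\mathcal P_m$, and let $C,F,\Psi$ be definable in a structure containing $\exp$. Suppose that $\rho(\mu)\ge\mu^\varepsilon$ for some $\varepsilon>0$ and all large $\mu$, and that $\lambda_n/t_n\to0$. Then $x_n$ follows $\lim_{\mu\to\infty} y_\mu$, and (11) holds for some $a\in(0,1]$.*

*Proof.* For large $\mu$, the definable function $\mu\rho'(\mu)/\rho(\mu)$ takes values in $[0,1]$, so it has a limit $a$. Thus $\rho$ is regularly varying of index $a$, and $a\ge\varepsilon$. Apply Theorems 3(iii) and 6(ii). □

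Semialgebraic minimization problems on $\mathcal P_m$ escape only at a logarithmic rate, so Corollary 2 does not cover them. Instead we verify the length condition by an argument of Łojasiewicz type.

**Corollary 3.** *Let $X=\mathcal P_m$ and $F\equiv0$. Let $C$ be semialgebraic, and let $\Psi$ be semialgebraic, convex, and lower semicontinuous, with no minimizer. If $\{\lambda_n\}$ is bounded, then $x_n$ follows $\lim_{\mu\to\infty} y_\mu\in\partial C$.*

*Proof.* By Theorem 3(iii), it suffices to check the length condition of Theorem 6(iii). Using the operator norm, put $N(x)=\max(\|x\|,\|x^{-1}\|)$, so that $\log N(x)\le d(I,x)\le\sqrt m\log N(x)$. For large $R$, the function
$$\varphi(R)=\min\{\Psi(x):x\in C,\ N(x)\le R\}$$
is semialgebraic and nonincreasing. By (2), $\Psi(x)\ge\Psi(y_1)-\rho(1)d(y_1,x)$, so $\varphi(R)\ge-O(\log R)$. Lemma 3 then forces $\inf\Psi>-\infty$.

Normalize $\inf\Psi=0$. Then $\varphi>0$, and $\varphi(R)\sim bR^{-q}$ with $b,q>0$. Consequently, for some $K$, all $x\in C$, and all small $\varepsilon>0$,

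$$\log\frac1{\Psi(x)}\le K(1+|x|),\qquad\operatorname{dist}(x_1,\{\Psi\le\varepsilon\})\le K\log\frac1\varepsilon.\tag{15}$$

Put $\psi_n=\Psi(x_n)$. By (2),

$$2\lambda_n(\psi_{n+1}-\Psi(z))\le d^2(x_n,z)-d^2(x_{n+1},z)-d_n^2,\qquad z\in C.\tag{16}$$

Taking $z=x_n$ gives $\psi_n-\psi_{n+1}\ge d_ns_n$. Summing (16) shows that $\psi_n\downarrow0$. It also shows that $d(x_n,z)\le|z|$ whenever $\Psi(z)\le\psi_n$. By (15), $|x_n|\le2K\log(1/\psi_n)$ for large $n$. Hence there is an integer $l$ with $N(x_n)\le\psi_n^{-l}$ for large $n$.

Consider the slope
$$\sigma(x)=\limsup_{z\to x,\ z\in C}\frac{(\Psi(x)-\Psi(z))^+}{d(x,z)}\in[0,\infty].$$
It is semialgebraic, because in this limit $d(x,z)$ may be replaced by $\|x^{-1/2}(z-x)x^{-1/2}\|_{\mathrm F}$. Therefore
$$g(\varepsilon)=\min\Big(1,\ \inf\{\sigma(x)/\varepsilon:\ \Psi(x)=\varepsilon,\ N(x)\le\varepsilon^{-l}\}\Big)$$
is semialgebraic. By (15), each $x$ in this infimum lies within distance $O(\log(1/\varepsilon))$ of $\{\Psi\le\varepsilon/2\}$. Convexity then gives $g(\varepsilon)\ge b'/\log(1/\varepsilon)$ for some $b'>0$ and all small $\varepsilon$. By Lemma 3, a semialgebraic function with this lower bound cannot tend to zero. Thus $g\ge\gamma>0$ near $0$.

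By (2), $\sigma(x_{n+1})\le s_n$. For large $n$ we therefore have $s_n\ge\gamma\psi_{n+1}$, and so $\psi_n/\psi_{n+1}\ge1+\gamma d_n$. Since $\{d_n\}$ is bounded, taking logarithms and using (15) gives
$$\sum_{j<n}d_j=O\big(\log(1/\psi_n)\big)=O(1+|x_n|).\qquad\square$$

**Remark 3.** Corollary 3 applies to norm minimization over group orbits, for instance to $\Psi(P)=\sum_i\operatorname{tr}(PA_iP^{-1}A_i^{\mathsf T})$. It includes the case of a positive infimum that is not attained, where $\log\Psi$ has zero drift and the positive-drift results of [12, 13] do not apply. For gradient flows of quiver representations, finer asymptotics were obtained in [23].

Theorem 2 now follows from Theorems 3–5, Theorem 6(i), and Corollaries 1–3.

## 6. Examples

We first show that the visibility condition in Theorem 5 cannot be weakened for proper sets.

**Theorem 8.** *Let $C$ be proper and not a visibility space. For every $x_1\in C$ and every step sequence with $\sum\lambda_n=\infty$, there is a Lipschitz convex $\Psi\ge0$ such that the PPA with $F\equiv0$ has two distinct cluster points in $\partial C$.*

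*Proof.* In a proper Hadamard space, two boundary points that are not joined by a line are joined by a Tits geodesic ([19], II.9.21). Hence there are distinct $\xi,\eta\in\partial C$ with arbitrarily small angle. Their rays $c,c'$ satisfy $d(c(\tau),c'(\tau))\le2\tau\sin(\angle(\xi,\eta)/2)$ by convexity and [19], II.9.8. We may therefore assume that $d(c(\tau),c'(\tau))\le\tau/2$.

Let $\gamma_k=c$ for even $k$ and $\gamma_k=c'$ for odd $k$. The Busemann functions $b_k(x)=\lim_{\tau\to\infty}(d(x,\gamma_k(\tau))-\tau)$ are convex and $1$-Lipschitz, and $b_j(\gamma_k(\tau))\le-\tau/2$ for all $j,k$.

Put $A_k=(k+1)!$ and $n_0=2$. For $k\ge1$, choose successively
$$0<\varepsilon_k\le2^{-k}\min(1/A_k,\,1/t_{n_{k-1}})$$
and $n_k>n_{k-1}$ with $\varepsilon_kt_{n_k}\ge A_k$. Define
$$\Psi_k=\sum_{j=1}^k\varepsilon_j(b_j+A_j)^+,\qquad\Psi=\lim_k\Psi_k.$$
The function $\Psi$ is finite, convex, and Lipschitz.

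The nonnegative function $\Psi_{k-1}$ vanishes on $\gamma_k([2A_{k-1},\infty))$. For $\tau\le A_k$, the resolvent of $\varepsilon_k(b_k+A_k)^+$ with parameter $\lambda$ maps $\gamma_k(\tau)$ to $\gamma_k(\min(\tau+\lambda\varepsilon_k,A_k))$. Hence the PPA for $\Psi_k$, started at $\gamma_k(2A_{k-1})$, moves along $\gamma_k$, and its $n_k$-th iterate is $\gamma_k(A_k)$.

Adding two instances of (2) shows that an $L$-Lipschitz convex perturbation of the function moves $J_\lambda x$ by at most $\lambda L$. Together with nonexpansiveness, this gives
$$d(x_{n_k},\gamma_k(A_k))\le2A_{k-1}+t_{n_k}\sum_{j>k}\varepsilon_j\le2A_{k-1}+1=o(A_k).$$
Thus $x_{n_k}\to\xi$ along even $k$, and $x_{n_k}\to\eta$ along odd $k$. □

Finally, we show that Theorem 6(i) does not extend to all Hadamard spaces.

**Example 1.** Let $X=C=\mathbb H^2\times\mathbb R$, where $\mathbb H^2=\{(u,v):v>0\}$ is the hyperbolic plane and $w$ is the coordinate on $\mathbb R$. Let $V=\partial/\partial u$, and set
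$$F(p,q)=-\langle V(p),\exp_p^{-1}q\rangle,\qquad\Psi(u,v,w)=e^{-w},\qquad x_1=(0,1,0).$$
Since $V$ is a Killing field, $F(p,q)+F(q,p)=0$. By the comparison law of cosines, $z$ satisfies (2) whenever $\exp_z^{-1}x=\lambda(\nabla\Psi(z)-V(z))$. Solving this equation gives
$$J_\lambda(u,v,w)=(u+v\sinh\delta,\ v\cosh\delta,\ w'),\qquad v\delta\cosh\delta=\lambda,\quad w'-w=\lambda e^{-w'}.$$

Along the resolvent curve, $\delta\sim w'\sim\log\mu$. So $y_\mu$ follows a ray that rises vertically in $\mathbb H^2$ and has equal speeds in the two factors.

For the PPA with $\lambda_n=1$, we have
$$u_{n+1}-u_n=\frac{\tanh\delta_n}{\delta_n},\qquad v_{n+1}^2-v_n^2=\Big(\frac{\tanh\delta_n}{\delta_n}\Big)^2,\qquad\delta_n=\frac1{v_{n+1}}.$$
Hence $u_n\sim n$ and $v_n\sim\sqrt n$, while $w_n\sim\log n$. The hyperbolic distance from $(0,1)$ to $(u_n,v_n)$ is asymptotic to $\frac32\log n$. Thus $x_n$ converges to the boundary point with speed ratio $3:2$, whereas $y_\mu$ converges to the one with ratio $1:1$. Some additional hypothesis, such as (ii) or (iii) of Theorem 6, is therefore needed in curved spaces.
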